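# Lifshitz Tails and the Convergence of the GADI Method for Reaction-Diffusion Systems with a Random Imaginary Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the convergence rate of the General Alternating-Direction Implicit method (GADI), with the Hermitian/skew-Hermitian splitting, for $(L+iV)x=b$. Here $L$ is the five-point Laplacian on a square grid of $n$ points, and the diagonal matrix $V$ has independent entries uniform on a fixed interval $[0,s]$. The classical bound predicts order $\sqrt n$ iterations per digit at best. We prove that, in exact arithmetic and with probability tending to one, fixed parameters need order $\log n/\log\log n$. The best parameters depending only on $n$ need order $(\log n/\log\log n)^{1/2}$. We find both leading constants and the asymptotically optimal shift. Without extrapolation, the best such shift needs $(\log n)^{3/4+o(1)}$ iterations. For fixed parameters and a deterministic right-hand side, we also find the sharp decay of the mean square residual that holds uniformly over all grids. As a by-product, we obtain the smallest real part of the spectrum of $L+iV$, confirming a prediction of Silvestrov.

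## 1. Introduction

Splitting methods solve a linear system $Ax=b$ through a sequence of simpler shifted systems. The Hermitian/skew-Hermitian splitting (HSS) iteration [3] is a standard example. The GADI framework [2] extends it, and uses a shift $\alpha>0$ together with an extrapolation parameter $\omega\in[0,2)$. Ge, Vieublé and Zhang [1] recently developed a mixed precision version of GADI.

Their largest speedup occurs for a complex reaction-diffusion equation with a random potential, and their timings for it contain a surprise. When the number of unknowns grows by a factor of 64, the double precision runtime grows by a factor of only 50 [1, Table 4]. The classical convergence bound allows a further factor of 8. That bound ignores the skew-Hermitian part, which is where the randomness sits. We therefore ask: **how fast does GADI converge on this random problem, and which parameters are best?**

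Table 1 gives the answer for independent uniform potentials in two dimensions. We write

$$\lambda_*=\pi j_0^2\approx18.17,\qquad \eta_n=\frac{\log\log n}{\log n},$$

where $j_0$ is the first zero of the Bessel function $J_0$. The number $\lambda_*$ is the first Dirichlet eigenvalue of the disc of unit area.

**Table 1.** Asymptotic size of $1/(1-\rho)$, where $\rho$ is the spectral radius of the iteration matrix. The last three rows hold in probability, for parameters independent of the realization of $V$.

| Parameters | $1/(1-\rho)$ |
|---|---|
| Classical upper bound, best $\alpha$ | order $\sqrt n$ |
| Fixed $\alpha$ and $\omega$ (Theorem 1) | $2\alpha/((2-\omega)\lambda_*\eta_n)$ |
| $\omega=0$ (HSS), best $\alpha$ (Theorem 4) | $(\log n)^{3/4+o(1)}$ |
| Best $\alpha$ and $\omega$ (Theorem 3) | $4/\sqrt{6\lambda_*\eta_n}$ |

Our contributions are the following.

- **The exact convergence rate.** In section 3, we show that the rate for fixed parameters is set by rare discs on which the potential is almost constant. The iteration matrix is not normal, so the main difficulty is to prove that such a disc creates a true eigenvalue.
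- **Grid-independent convergence.** In section 3.4, we show that for fixed parameters and deterministic $b$, the largest mean square relative residual over all grids is $\exp(-(c+o(1))\sqrt{k\log k})$ after $k$ iterations, with an explicit $c$.
- **Optimal parameters.** The shift is predicted by regression in [1]. In section 4, we prove that the asymptotically optimal shift for this problem is $\sqrt{6\lambda_*\eta_n}$, and that extrapolation improves the exponent of $\log n$.

## 2. GADI with a random potential

### 2.1. Background on the problem

The test problem of [1, section 5.4] is $-\nu\Delta w+iV(x)w=f$ on the unit square, with Dirichlet conditions. It is discretized on an $n_g\times n_g$ grid of spacing $h$, and $\nu$ is scaled so that $\nu h^{-2}\approx0.041$ for all large grids. Dividing by this constant leads to our model.

Let $\Lambda=\{1,\dots,n_g\}^2$ and $n=n_g^2$. Extend vectors by zero outside $\Lambda$, and set

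$$A=L+iV,\qquad (L\psi)_j=4\psi_j-\sum_{k\sim j}\psi_k,\qquad V=\operatorname{diag}(v_j).$$

We assume that the $v_j$ are independent and uniform on $[0,s]$, with $s>0$ fixed. In [1], $s\approx2.4\times10^5$. The real block form used there is equivalent to this complex system.

With $H=\alpha I+L$ and $S=\alpha I+iV$, GADI is the iteration

$$x^{(k+1)}=x^{(k)}+(2-\omega)\alpha(HS)^{-1}(b-Ax^{(k)}),\qquad x^{(0)}=0.$$

Its iteration matrix is $T=I-(2-\omega)\alpha(HS)^{-1}A$, and $\rho=\rho(T)$. Define

$$\theta=1-\frac\omega2,\quad Q=(\alpha I-L)H^{-1},\quad U=S^*S^{-1},\quad R=UQ,\quad R_\theta=(1-\theta)I+\theta R .$$

The matrix $Q$ is a real symmetric contraction. The matrix $U$ is unitary and diagonal, with entries $U(v_j)$, where $U(v)=(\alpha-iv)/(\alpha+iv)$.

Since $2\alpha A=HS-(\alpha I-L)S^*$, the matrix $T$ is similar to $R_\theta$, and

$$b-Ax^{(k)}=T_B^kb,\qquad T_B=HU^*R_\theta UH^{-1}. \tag{2.1}$$

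The classical bound [2, 3] is $\rho\le1-\theta+\theta\|Q\|$. Its distance from one is at most of order $n^{-1/2}$, whatever the shift.

We will use instead the numerical radius $\beta=\max_{\|y\|=1}|\langle y,R_\theta y\rangle|$. Berger's power inequality [6] gives $\|R_\theta^k\|\le2\beta^k$, so

$$\rho\le\beta,\qquad \|T_B^k\|\le2(1+8/\alpha)\beta^k. \tag{2.2}$$

### 2.2. Notations and assumptions

Norms are Euclidean, and $\|\psi\|_X$ is the norm of $\psi$ restricted to $X$. All the matrices above make sense on any finite subset of $\mathbb Z^2$. We have $0<L<8I$, and we write

$$\mathcal E(\psi)=\langle\psi,L\psi\rangle=\sum_{\text{edges }jk}|\psi_j-\psi_k|^2 .$$

The parameters may depend on $n$, but not on the realization of $V$. An event holds *with high probability* if its probability tends to one. For random quantities, $\sim$ means that the ratio tends to one in probability. The letters $c,C$ denote positive constants independent of the grid.

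We need two identities. For $\lambda\in\mathbb C$ and $v,v'\in[0,s]$,

$$1-|1-\theta+\theta\lambda|^2=\theta\big(1-|\lambda|^2+(1-\theta)|1-\lambda|^2\big), \tag{2.3}$$

$$|U(v)-U(v')|=\frac{2\alpha|v-v'|}{|\alpha+iv|\,|\alpha+iv'|}\ge\frac{2\alpha|v-v'|}{\alpha^2+s^2}. \tag{2.4}$$

Let $D$ be the disc of unit area centered at the origin. Let $\Pi\psi$ be the piecewise linear interpolant of $\psi$, with all lattice squares cut along parallel diagonals. Then

$$\int\overline{\nabla\Pi\phi}\cdot\nabla\Pi\psi=\langle\phi,L\psi\rangle .$$

Moreover, $\Pi\psi$ is within $C\mathcal E(\psi)^{1/2}$ in $L^2$ of the function equal to $\psi_j$ on the unit cell centered at $j$.

## 3. Convergence analysis

### 3.1. A bound on the numerical radius

The first lemma is a version of the usual Faber–Krahn argument for Lifshitz tails.

**Lemma 1.** *For $0<\varepsilon<1$ there are $K,\Theta,N_0$ with the following property. Let $N\ge N_0$ and $a>0$, and let $\Lambda\subset\mathbb Z^2$ have $n$ sites. With probability at least $1-ne^{KN}(2a/s)^{N-1}$, all vectors $\psi$ and all intervals $J$ of length at most $a$ satisfy*

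$$N\mathcal E(\psi)+\Theta\sum_{j:\,v_j\notin J}|\psi_j|^2\ge(1-\varepsilon)\lambda_*\|\psi\|^2. \tag{3.1}$$

*Proof.* By Rellich's theorem, the infimum of $\|\nabla F\|^2+\Theta\|F\|^2_{D^c}$ over $F\in H^1(\mathbb R^2)$ of unit $L^2$ norm tends to $\lambda_*$ as $\Theta\to\infty$. Fix $\Theta$ so that it exceeds $(1-\varepsilon/4)\lambda_*$. Symmetric decreasing rearrangement and scaling give

$$N\|\nabla F\|^2+\Theta\|F\|_{Y^c}^2\ge(1-\varepsilon/4)\lambda_*\|F\|^2$$

for every set $Y$ of area at most $N$.

Apply this to $F=\Pi\psi$, with $Y$ the union of the cells of a set $X$ of at most $N$ sites. For large $N$ we obtain

$$N\mathcal E(\psi)+\Theta\|\psi\|_{X^c}^2\ge(1-\varepsilon/2)\lambda_*\|\psi\|^2. \tag{3.2}$$

Indeed, we may assume $N\mathcal E(\psi)\le\lambda_*\|\psi\|^2$, and the interpolation errors are then $O(N^{-1/2})\|\psi\|^2$.

Next, choose a real unit vector $\chi$ whose support has diameter at most $M\sqrt N$, with $\mathcal E(\chi)\le C/(M^2N)$. Its translates satisfy $\sum_x\chi_x^2=1$. Expanding each edge term gives

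$$\sum_x\mathcal E(\chi_x\psi)\le\mathcal E(\psi)+\mathcal E(\chi)\|\psi\|^2.$$

Fix $M$ so that $C/M^2\le\varepsilon\lambda_*/2$. Suppose that no set of diameter at most $M\sqrt N$ has more than $N$ sites with $v_j\in J$. Then summing (3.2) over the vectors $\chi_x\psi$ proves (3.1).

There are at most $ne^{KN}$ subsets of $\Lambda$ of this diameter. For one with more than $N$ sites, all the values lie in some interval of length $a$ with probability at most $(2a/s)^{N-1}$, if $2a\le s$. Otherwise the claim is empty. ∎

Let the unit vector $y$ attain $\beta$, and put $\mu=\langle y,Ry\rangle$. Since $\|Ry\|^2=|\mu|^2+\|Ry-\mu y\|^2$, identity (2.3) gives

$$g:=\frac{1-\beta^2}{\theta}=\big(1-\|Qy\|^2\big)+\|Ry-\mu y\|^2+(1-\theta)|1-\mu|^2. \tag{3.3}$$

We also have $1-\beta\ge\theta g/2$ and, for every vector $y'$,

$$\|y'\|^2-\|Qy'\|^2=\frac4\alpha\,\mathcal E(\alpha H^{-1}y'). \tag{3.4}$$

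**Lemma 2.** *Fix $\alpha_0>0$, $0\le\sigma<1/4$ and $0<\varepsilon<1$. For all large $N$, with $\alpha=\alpha_0N^{-\sigma}$, any $\omega$ and any set $\Lambda$ of $n$ sites,*

$$\mathbb P\Big(1-\beta<(1-\varepsilon)\frac{(2-\omega)\lambda_*}{\alpha N}\Big)\le n\exp\big(-(1-\varepsilon)(\tfrac12-2\sigma)N\log N\big).$$

*Proof.* On this event, $g<4(1-\varepsilon)\lambda_*/(\alpha N)$. Put $\psi=\alpha H^{-1}y$ and $\delta=1/(\alpha\sqrt N)=o(1)$. By (3.3) and (3.4), $N\mathcal E(\psi)<(1-\varepsilon)\lambda_*$.

The vector $y-\psi=\psi-Qy=L\psi/\alpha$ has norm at most $\sqrt{8\mathcal E(\psi)}/\alpha=O(\delta)$. Since also $\sqrt g=O(\delta)$,

$$(U-\mu I)\psi=(Ry-\mu y)+U(\psi-Qy)+\mu(y-\psi)=O(\delta).$$

By (2.4), the set of $v$ with $|U(v)-\mu|\le\delta\log N$ lies in an interval $J$ of length

$$a=C\delta\log N/\alpha=N^{-1/2+2\sigma+o(1)}.$$

The squared norm of $\psi$ on the sites with $v_j\notin J$ is $O(\log^{-2}N)$, while $\|\psi\|=1-o(1)$. Hence (3.1) fails with $\varepsilon/2$ in place of $\varepsilon$, and Lemma 1 gives the bound. ∎

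### 3.2. Existence of slow eigenvalues

Let $J\subset[0,s]$ be an interval containing $0$ or $s$. Define

$$w(v)=\frac{v-t}{1+tv/\alpha^2},$$

where $t\in J$ is chosen, by the intermediate value theorem, so that $\int_Jw\,dv=0$. The function $w$ is increasing on $[0,s]$ and has constant sign outside $J$. It satisfies $|w(v)|\le|v-t|$ and $U(v)=U(t)U(w(v))$.

We call a sequence of triples $(\ell,\alpha,J)$ with $\ell\to\infty$ *admissible* if, for some fixed $c,\delta>0$:

- (A1) $\alpha\ell\ge c$ and $\sup_{[0,s]}|w|=o(\alpha^2\ell^2)$;
- (A2) $\sup_J|w|\le\ell^{-1-\delta}$;
- (A3) $\ell^2\int_{[0,s]\setminus J}\min(|w|,\ell^{-1-\delta})\,dv\to\infty$.

Set $B=\mathbb Z^2\cap\ell D$ and $\Gamma=\{j:|j|_\infty\le\ell^4\}$, so that $|B|\sim\ell^2$.

**Lemma 3.** *Along an admissible sequence, for large $\ell$, there is an event depending only on $(v_j)_{j\in\Gamma}$, of probability at least $\frac12(|J|/s)^{|B|}$, on which the following holds. For some complex $z=(\lambda_*+o(1))\ell^{-2}$, the number*

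$$\lambda=U(t)\,\frac{\alpha-z}{\alpha+z} \tag{3.5}$$

*is an eigenvalue of $R$ on $\Gamma$. On every finite $\Lambda\supset\Gamma$, we have $\sigma_{\min}(\lambda I-R)\le e^{-\ell^3/2}$.*

*Proof.* For $\lambda$ of the form (3.5), direct calculation gives

$$(\lambda I-R)H=U\big[(I+\lambda U^*)L+\alpha(\lambda U^*-I)\big]. \tag{3.6}$$

For $|z|\le2\lambda_*\ell^{-2}$, the bracket equals $(I+\lambda U^*)(L+W_z)$, where

$$W_z=\operatorname{diag}\frac{iw_j-z}{1-izw_j/\alpha^2},\qquad w_j=w(v_j).$$

We look for a null vector of $L+W_z$ on $\Gamma$. Complex conjugation replaces $(w,z)$ by $(-w,\bar z)$, so we may assume $w\ge0$ outside $J$.

*Step 1: averaging the potential.* Condition on $v_j\in J$ for all $j\in B$. Put $p_j=w_j\mathbf 1_{v_j\in J}$ and $q_j=w_j\mathbf 1_{v_j\notin J}$. The $p_j$ are independent and centered. The $q_j$ are nonnegative and vanish on $B$. Viewing $p$ and $q$ as diagonal matrices, define

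$$\|\psi\|_*^2=\mathcal E(\psi)+\langle\psi,q\psi\rangle+\ell^{-2}\|\psi\|^2 .$$

We use the matrix Hoeffding inequality [7, Theorem 1.3]. If $X_j$ are independent centered symmetric $m\times m$ matrices, and $X_j^2\le A_j^2$ with $A_j$ deterministic, then

$$\mathbb P\Big(\Big\|\sum X_j\Big\|\ge x\Big)\le2m\exp\Big(-\frac{x^2}{8\|\sum A_j^2\|}\Big).$$

Let $G=(L+\ell^{-2}I)^{-1}$. By the maximum principle, $G_{jj}$ is at most its value on $\mathbb Z^2$, which is $O(\log\ell)$ by Fourier transform. For independent centered $\xi_j$ with $|\xi_j|\le\ell^{-1-\delta}$, take $X_j=\xi_jG^{1/2}e_je_j^TG^{1/2}$. We can then take

$$\Big\|\sum A_j^2\Big\|\le C\ell^{-2-2\delta}\log\ell\,\|G\|\le C\ell^{-2\delta}\log\ell .$$

Thus $\|G^{1/2}\operatorname{diag}(\xi)G^{1/2}\|\le\ell^{-\delta/2}$ with high probability.

Apply this to $p$ and to $q'-\mathbb Eq'$, where $q'_j=\min(q_j,\ell^{-1-\delta})$. The two resulting bounds define our event. Outside $B$, $\mathbb Eq'_j$ is a constant much larger than $\ell^{-2}$, by (A3). Since $q'\le q$, we deduce that, for all $\psi$,

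$$\|\psi\|_{\Gamma\setminus B}\le o(\ell)\,\|\psi\|_*. \tag{3.7}$$

For $|z|\le2\lambda_*\ell^{-2}$, (A1) and (A2) give

$$|(W_z)_{jj}-(iw_j-z)|\le2(|w_j|+|z|)\frac{|zw_j|}{\alpha^2}=o(1)(q_j+\ell^{-2}).$$

Hence $P_z=W_z-(iq-zI)$ satisfies

$$|\langle\phi,P_z\psi\rangle|\le o(1)\|\phi\|_*\|\psi\|_*. \tag{3.8}$$

*Step 2: decay of null vectors.* For $0\le\tau\le1$, put

$$M_{\tau,z}=L+e^{i\pi\tau/2}q-zI+\tau P_z,$$

so that $M_{1,z}=L+W_z$. Suppose $M_{\tau,z}\psi=0$, with $\|\psi\|=1$ and $|z|\le2\lambda_*\ell^{-2}$.

Let $\varphi_j=f_j\psi_j$, where $f_j=1$ or $f_j=e^{|j|/\ell}$. Then $\langle\varphi,M_{\tau,z}\varphi\rangle=\langle\varphi,[L,f]\psi\rangle$. With $d=\log(f_j/f_k)$, the edge $jk$ contributes

$$2(\cosh d-1)\operatorname{Re}(\bar\varphi_j\varphi_k)+2i\sinh d\,\operatorname{Im}\big(\bar\varphi_j(\varphi_k-\varphi_j)\big)$$

to the right side. Since $|d|\le1/\ell$, the total has modulus at most $C\ell^{-1}\|\varphi\|\|\varphi\|_*$. On the other hand,

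$$|\langle\varphi,(L+e^{i\pi\tau/2}q)\varphi\rangle|\ge2^{-1/2}\langle\varphi,(L+q)\varphi\rangle .$$

Together with (3.8), these bounds give $\|\varphi\|_*\le C\|\varphi\|/\ell$. Then (3.7) gives $\|\varphi\|_{\Gamma\setminus B}=o(1)\|\varphi\|$, and so $\|\varphi\|\le2\|\varphi\|_B\le C$. The two choices of $f$ yield

$$\|\psi\|_*\le C/\ell,\qquad\|\psi\|_{\Gamma\setminus B}=o(1),\qquad\|\psi\|_{\partial\Gamma}\le Ce^{-\ell^3}, \tag{3.9}$$

where $\partial\Gamma$ is the outermost layer of $\Gamma$.

*Step 3: locating and counting zeros.* Take any sequence of such null vectors. By (3.9), the functions $\ell(\Pi\psi)(\ell\,\cdot)$ are bounded in $H^1$, and their mass outside $D$ tends to zero. Along a subsequence they converge in $L^2$, and weakly in $H^1$, to some $F\in H_0^1(D)$ of unit $L^2$ norm. We may also assume $\ell^2z\to\xi$.

Test the equation against $\phi_j=\ell^{-1}\Phi(j/\ell)$, with $\Phi\in C_c^\infty(D)$. We have $q\phi=0$ and $\|\phi\|_*=O(1/\ell)$. Multiplying by $\ell^2$ and using (3.8), we obtain $-\Delta F=\xi F$ in $D$. The second Dirichlet eigenvalue of $D$ is about $46.1>2\lambda_*$, so $\xi=\lambda_*$.

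Thus all zeros of $\det M_{\tau,z}$ in the disc $|z|\le2\lambda_*\ell^{-2}$ equal $(\lambda_*+o(1))\ell^{-2}$, uniformly in $\tau$ and on the event. None lies on the boundary, so their number is independent of $\tau$.

At $\tau=0$, the zeros are eigenvalues of the positive definite matrix $L+q$. A test vector $\phi$ as above shows that one of them is below $2\lambda_*\ell^{-2}$. Hence a zero exists at $\tau=1$, and (3.6) gives the eigenvalue.

Finally, extend the null vector $\psi$ by zero to $\Lambda$. The right side of (3.6) applied to $\psi$ vanishes on $\Gamma$, and outside $\Gamma$ it involves only $\psi$ on $\partial\Gamma$. Since $\|H\psi\|\ge\alpha\ge c/\ell$, (3.9) proves the last claim. ∎

For a nonnormal matrix, a small singular value need not indicate a nearby eigenvalue. The next lemma closes this gap. It uses the fact that $\lambda U^*-Q$ is complex symmetric.

**Lemma 4.** *Let $n^{-1/2}\le\alpha\le n^{1/2}$. With high probability, every $\lambda$ with $\frac34\le|\lambda|\le\frac32$ and $\sigma_{\min}(\lambda I-R)\le n^{-10}$ lies within $1/n$ of an eigenvalue of $R$.*

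*Proof.* Fix $\lambda$ with $\frac12\le|\lambda|\le2$. Put $G(\lambda)=(\lambda U^*-Q)^{-1}$, whose norm is $1/\sigma_{\min}(\lambda I-R)$. All principal submatrices of $\lambda U^*-Q$ are invertible almost surely, by induction on their size.

The Schur complement formula gives $G_{jj}=1/(\lambda\overline{U(v_j)}-\zeta_j)$, where $\zeta_j$ does not depend on $v_j$. By (2.4), conditionally on all other entries of $V$,

$$\mathbb P(|G_{jj}|>x)\le K_\alpha/x,\qquad K_\alpha=\frac{2(\alpha^2+s^2)}{\alpha s}. \tag{3.10}$$

The same bound holds for the diagonal entries of $G^{(j)}$, the inverse obtained after deleting row and column $j$. By symmetry, for $j\ne k$,

$$G_{jk}^2=G_{jk}G_{kj}=G_{jj}\big(G_{kk}-G^{(j)}_{kk}\big).$$

If all these $n^2$ diagonal entries have modulus at most $x$, then $\|G\|\le\sqrt2\,nx$. Therefore $\mathbb P(\|G\|>x)\le\sqrt2\,n^3K_\alpha/x$. For large $n$ we have $K_\alpha\le n$, and so $\mathbb E\|G\|^{1/2}\le3n^2$.

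By Markov's inequality, the area integral of $\|G(\lambda)\|^{1/2}$ over $\frac12\le|\lambda|\le2$ is at most $n^3$ with high probability. Suppose $R$ has no eigenvalue within $1/n$ of a point $\lambda$ as in the statement. Then $\|G\|^{1/2}$ is subharmonic on that disc, and the mean value inequality gives $\|G(\lambda)\|^{1/2}\le n^5/\pi$. This contradicts $\|G(\lambda)\|\ge n^{10}$. ∎

**Lemma 5.** *Let $(\ell,\alpha,J)$ be admissible as $n\to\infty$, with*

$$\alpha\le\log n,\qquad(\log n)^{2/5}\le\ell\le\log n,\qquad\limsup\frac{\ell^2\log(s/|J|)}{\log n}<1.$$

*If $\omega=0$ or $t^2\ell^2/\alpha\to0$, then with high probability*

$$1-\rho\le(1+o(1))\frac{(2-\omega)\lambda_*}{\alpha\ell^2}.$$

*Proof.* The grid contains $n^{1-o(1)}$ disjoint translates of $\Gamma$. Their events in Lemma 3 are independent, and each has probability at least $n^{-1+c}$. So one occurs with high probability. Since $e^{-\ell^3/2}\le n^{-10}$, Lemma 4 gives an eigenvalue of $R$ within $1/n$ of (3.5).

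For $\lambda$ in (3.5),

$$1-|\lambda|^2=\frac{4\alpha\operatorname{Re}z}{|\alpha+z|^2}\sim\frac{4\lambda_*}{\alpha\ell^2},\qquad|1-\lambda|\le\frac{2t+C|z|}{\alpha}. \tag{3.11}$$

Either hypothesis makes the last term of (2.3) negligible. The displacement $1/n$ is negligible as well, and the bound follows. ∎

Our main example is

$$J=[0,\ell^{-\gamma}],\qquad1<\gamma<2,\qquad\alpha\ell\ge c. \tag{3.12}$$

On $J$ we have $w=(1+o(1))(v-t)$, so $t\sim\ell^{-\gamma}/2$. Then $|w|\le\max(t,\alpha^2/t)$ gives (A1). Condition (A2) holds with $\delta=\gamma-1$. Finally, $w\ge\ell^{-\gamma}/3$ outside $J$, which gives (A3).

Take $\ell^2=2(1-\varepsilon)/(\gamma\eta_n)$. Lemma 5 shows that, for $c\sqrt{\eta_n}\le\alpha\le\log n$, with high probability

$$1-\rho\le(1+o(1))\frac{(2-\omega)\gamma\lambda_*\eta_n}{2(1-\varepsilon)\alpha},\qquad\text{provided }\omega=0\text{ or }\frac{\eta_n^{\gamma-1}}{\alpha}\to0. \tag{3.13}$$

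### 3.3. Convergence rate for fixed parameters

**Theorem 1.** *For the model of section 2.1, with $\alpha>0$ and $\omega\in[0,2)$ fixed,*

$$1-\rho\;\sim\;1-\beta\;\sim\;\frac{(2-\omega)\lambda_*}{2\alpha}\,\frac{\log\log n}{\log n}.$$

*Proof.* In Lemma 2 take $\sigma=0$ and $N=2(1+3\varepsilon)/\eta_n$, with $\varepsilon$ small. Then $\frac12N\log N\sim(1+3\varepsilon)\log n$, so the failure probability tends to zero. Letting $\varepsilon\downarrow0$ gives the lower bound on $1-\beta$. The upper bound on $1-\rho$ is (3.13), with $\gamma\downarrow1$ and $\varepsilon\downarrow0$. We conclude with $\rho\le\beta$. ∎

By (2.2), this rate holds from the first iteration, up to a constant factor, for all right-hand sides at once. The same argument locates the edge of the spectrum of $A$.

**Corollary 1.** *For the same model, $\min\{\operatorname{Re}z:z\in\operatorname{spec}(L+iV)\}\sim\lambda_*\eta_n/2$.*

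*Proof.* Let $A\psi=(E+it)\psi$ with $\|\psi\|=1$. Then $E=\mathcal E(\psi)$ and

$$\|(V-tI)\psi\|=\|(L-EI)\psi\|\le\sqrt{8E}.$$

Apply Lemma 1 with $N=2(1+\varepsilon)/\eta_n$, $a=N^{-1/2}\log N$, and $J$ centered at $t$. If $NE\le\lambda_*$, the sum in (3.1) is $O(\log^{-2}N)$. Hence $NE\ge(1-2\varepsilon)\lambda_*$ with high probability.

Conversely, Steps 1–3 of Lemma 3 apply unchanged with $w=v-t$, $W_z=\operatorname{diag}(iw_j-z)$ and $J=[0,\ell^{-\gamma}]$. They give $\sigma_{\min}(A-(it+z)I)\le e^{-\ell^3/2}$. The proof of Lemma 4 applies to the complex symmetric matrix $A-\zeta I$ on the disc $|\zeta|\le2$, with $2/s$ in place of $K_\alpha$. Choose $\ell$ as for (3.13), argue as in Lemma 5, and let $\gamma\downarrow1$ and $\varepsilon\downarrow0$. ∎

**Remark 1 (low precision).** Keep the parameters fixed. Suppose the two subsystems are solved with small normwise backward errors, at most $\varepsilon_s$, and that residuals and updates are exact. The norms of $A$, $H^{\pm1}$ and $S^{\pm1}$ are bounded independently of $n$. Each step therefore multiplies the residual by $T_B+E_k$, with $\|E_k\|\le C\varepsilon_s$.

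By (2.2) and the discrete Gronwall inequality, the residual is at most $C(\beta+C\varepsilon_s)^k\|b\|$. So $\varepsilon_s=o(\eta_n)$ preserves the guaranteed rate of Theorem 1. The classical bound, at a fixed shift, would require $\varepsilon_s=O(1/n)$.

### 3.4. Convergence independent of the grid

The slow discs are rare, so a given right-hand side has little weight on them. Define

$$\mathcal R_k=\sup\frac{\mathbb E\|b-Ax^{(k)}\|^2}{\|b\|^2},$$

where the supremum runs over all grid sizes and all deterministic $b\ne0$.

**Theorem 2.** *Fix $\alpha>0$ and $\omega\in[0,2)$, and put $c_*=(2-\omega)\lambda_*/\alpha$. As $k\to\infty$,*

$$\log\mathcal R_k\sim-\sqrt{2c_*k\log k}.$$

*Proof.* We first bound $\mathbb E\beta^{2k}$ on any set of at most $9k^4$ sites. Split the range of $1-\beta$ at the points $(1-\varepsilon)c_*/N$, for integers $N_0\le N\le k$. Lemma 2 with $\sigma=0$ gives

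$$\mathbb E\beta^{2k}\le Ce^{-ck}+9k^5\exp\Big(-(1-\varepsilon)\min_{N\ge N_0}\Big\{\frac{2c_*k}{N+1}+\frac12N\log N\Big\}\Big). \tag{3.14}$$

The minimum is at least $(1-o(1))\sqrt{2c_*k\log k}$. For $N\le\sqrt k/\log k$, the first term alone exceeds this. Otherwise $\log N\ge(\frac12-o(1))\log k$, and the arithmetic-geometric mean inequality applies.

To pass to arbitrary grids, replace $Q$ by

$$\widetilde Q=-I+2\alpha\sum_{m=0}^k\frac{(8I-L)^m}{(\alpha+8)^{m+1}}.$$

We have $-I\le\widetilde Q\le Q$ and $\|Q-\widetilde Q\|\le2(1+\alpha/8)^{-k}$. So the resulting contraction $\widetilde R_\theta$ satisfies $\|R_\theta^k-\widetilde R_\theta^k\|\le Ce^{-ck}$ on every set of sites.

Row $j$ of $\widetilde R_\theta^k$ is a sum over walks of length at most $k^2$ starting at $j$. It is unchanged if $\Lambda$ is replaced by $\Lambda_j=\{m\in\Lambda:|m-j|_\infty\le k^2\}$. With $y=H^{-1}b$, and $\beta_j$ the numerical radius on $\Lambda_j$, we get

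$$|(\widetilde R_\theta^kUy)_j|\le(2\beta_j^k+Ce^{-ck})\|y\|_{\Lambda_j}.$$

The vector $y$ is deterministic, and each site belongs to at most $9k^4$ of the sets $\Lambda_j$. Squaring, summing, and using (2.1) and (3.14) proves the upper bound on $\mathcal R_k$.

For the lower bound, use the grid $\Gamma$ of Lemma 3, with $\ell^2=\sqrt{8c_*k/\log k}$ and $J$ as in (3.12). By (2.3) and (3.11), $1-\rho\le(1+o(1))c_*/\ell^2$ with probability at least $\exp(-(\gamma+o(1))\ell^2\log\ell)$. Averaging over the coordinate vectors $b$ gives

$$\mathcal R_k\ge\frac{\mathbb E\|T_B^k\|_F^2}{|\Gamma|}\ge\frac{\mathbb E\rho^{2k}}{|\Gamma|}\ge\exp\Big(-(1+\gamma+o(1))\sqrt{c_*k\log k/2}\Big).$$

Let $\gamma\downarrow1$. ∎

In particular, as $\epsilon\to0$, a root mean square relative residual $\epsilon$ is reached on every grid within

$$(1+o(1))\frac{\log^2(1/\epsilon)}{c_*\log\log(1/\epsilon)}$$

iterations. This is consistent with the nearly linear runtimes in [1].

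**Remark 2 (a bound at the size used in [1]).** Take $\alpha=8$, $\omega=1$ and $n_g$ even. We use $\|Qy-U^*y\|^2\ge\frac12\|y-U^*y\|^2-\|y-Qy\|^2$ to obtain

$$\begin{aligned}\|y\|^2-\|R_\theta y\|^2&=\tfrac12\big(\|y\|^2-\|Qy\|^2\big)+\tfrac14\|Qy-U^*y\|^2\\&\ge\big\langle y,L(16I-L)(8I+L)^{-2}y\big\rangle+\sum_j\frac{v_j^2|y_j|^2}{2(64+v_j^2)}\\&\ge\frac1{32}\Big(\mathcal E(y)+8\sum_{v_j\ge8}|y_j|^2\Big).\end{aligned}$$

Tile the grid by $2\times2$ blocks. With probability at least $1-n(8/s)^3$, no block has three values below 8. The sites can then be grouped into adjacent pairs, each containing a value at least 8. On such a pair,

$$|y_1-y_2|^2+8|y_2|^2\ge(5-\sqrt{17})(|y_1|^2+|y_2|^2),$$

so $\|R_\theta\|<0.987$. For $n_g=8192$ and $s=2.4\times10^5$, the failure probability is below $3\times10^{-6}$. The best classical bound at this size is about $0.9996$.

### 3.5. Comparison to previous analyses

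**Splitting methods.** The bounds in [2, 3] use only the unitarity of $U$. For $\omega=0$ they are attained at $V=0$, so any improvement must use the potential. The rounding error analysis of [1] takes $\rho$ as an input. The preconditioned modified HSS method [4] has a grid-independent rate for this class of matrices, but it is a different iteration, whose subsystems involve $L$ and $V$ together.

**Real random potentials.** The balance between the probability of a rare region and its Dirichlet eigenvalue is due to Lifshitz; see [11]. Sharp laws of the type of Theorem 2 go back to Donsker and Varadhan [9], and bounded potentials are treated in [10]. Iterative methods are used to prove localization for real potentials in [13]. These works use self-adjointness or positivity, and neither is available for $R$. Step 2 of Lemma 3 adapts the classical Agmon and Combes–Thomas estimates.

**Imaginary random potentials.** The closest work is that of Silvestrov [5]. Using perturbation theory at strong disorder and simulations, he predicted that eigenvalues of $L+iV$ with small real part $E$ come from discs of almost constant potential. His predicted density is $\exp(-\frac{\lambda_*}{2E}\log\frac1E)$ to leading order. Equating this to $1/n$ gives the constant in Corollary 1, so that constant and the underlying picture are his. We know of no earlier proof. Corollary 1 concerns the extreme eigenvalue, for every $s>0$, and not the density itself.

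Products of random phases and band contractions are studied in [12]. Lemma 4 combines the a priori resolvent estimate of Aizenman and Molchanov [8] with subharmonicity. The general idea that randomness controls pseudospectra is known; see [14].

## 4. Parameter selection

### 4.1. The effect of a small shift

Theorem 1 suggests decreasing $\alpha$. This eventually slows the iteration at the upper edge of the spectrum of $L$.

**Lemma 6.** *Let $\alpha\to0$ and fix $\varepsilon>0$. With high probability, $1-\rho\le(1+\varepsilon)(2-\omega)\alpha/8$ for all $\omega\in[0,2)$.*

*Proof.* For $\zeta$ in the disc $\mathcal D=\{|\zeta|<(1+\varepsilon/2)/8\}$, set

$$\xi=\zeta-\frac is,\qquad\lambda=\frac{1-\alpha\xi}{1+\alpha\xi},\qquad M(\zeta)=\frac{\lambda U^*-Q}{\alpha}.$$

Then $1-|\lambda|^2=4\alpha\operatorname{Re}\zeta+O(\alpha^2)$ and $|1-\lambda|=O(\alpha)$. By (2.3), it suffices to show that $M$ is singular somewhere in $\mathcal D$ with high probability.

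Let $m=\lceil\log\log n\rceil$, and pack the grid with disjoint squares of side $2m+1$. With high probability, one of them has $v_j\ge s(1-1/m)$ at all its noncentral sites. Let $o$ be the center of the first such square. This choice does not use the central values. Hence (3.10) applies to $f_n(\zeta)=(M(\zeta)^{-1})_{oo}$. Since $\alpha K_\alpha\le C$, we get $\mathbb E\int_{\mathcal D}|f_n|^{1/2}\le C$.

Suppose that, along a subsequence, $M$ is nonsingular throughout $\mathcal D$ with probability bounded away from zero. By Markov's inequality, we can select realizations for which $f_n$ is holomorphic on $\mathcal D$, $\int_{\mathcal D}|f_n|^{1/2}\le C'$ and $v_o\ge c'>0$. Subharmonicity makes the $f_n$ locally bounded. Along a further subsequence, $f_n$ converges to a holomorphic $f$, and $v_o\to v_*>0$.

Let $\widetilde M$ and $\tilde f_n$ be obtained by replacing $v_o$ by $s$. Fix $\zeta\in\mathcal D$ with $\operatorname{Re}\zeta<0$. Then $|\lambda|\ge1+c\alpha$, so $\|\widetilde M^{-1}\|\le C$.

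Move the origin to $o$. We have $Q=2\alpha H^{-1}-I$ and $\overline{U(v)}=-1+2\alpha/(\alpha-iv)$. So, for every finitely supported $\psi$,

$$\widetilde MH\psi=\alpha^{-1}(I+\lambda U^*)H\psi-2\psi\;\longrightarrow\;2(\zeta L-I)\psi,$$

where $L$ now acts on $\mathbb Z^2$. Choose $\psi$ arbitrarily close to $\frac12(\zeta L-I)^{-1}e_0$. The bound on $\widetilde M^{-1}$ then gives

$$\tilde f_n(\zeta)\to F(\zeta)=\tfrac12\langle e_0,L(\zeta L-I)^{-1}e_0\rangle=\frac12\int\frac{d\mathfrak m(x)}{\zeta-1/x}.$$

Here $\mathfrak m$ is the spectral measure of the lattice Laplacian. It has no atoms, and its support is $[0,8]$.

The matrices $M$ and $\widetilde M$ differ in one diagonal entry, by an amount $d_n\to d=2i/v_*-2i/s$. The resolvent identity $\tilde f_n-f_n=d_nf_n\tilde f_n$ gives $F(1-df)=f$ on the left half of $\mathcal D$. In particular, $1-df\not\equiv0$, so $F$ extends meromorphically to $\mathcal D$.

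By Stieltjes inversion, the image of $\mathfrak m$ under $x\mapsto1/x$ is then carried, inside $\mathcal D$, by a discrete set. This is impossible, because that measure has no atoms and has $1/8\in\mathcal D$ in its support. ∎

### 4.2. The optimal parameters

Define

$$\alpha_n^*=\sqrt{6\lambda_*\eta_n}=j_0\sqrt{\frac{6\pi\log\log n}{\log n}}.$$

**Theorem 3.** *Consider the model of section 2.1.*

*(i) Fix $\omega\in(0,2)$ and $\chi>0$, and let $\alpha=\chi\alpha_n^*$. Then*

$$1-\rho\;\sim\;1-\beta\;\sim\;\frac{2-\omega}{8}\min(\chi,1/\chi)\,\alpha_n^*.$$

*(ii) Let $\alpha=\chi_n\alpha_n^*$ and $\omega=\omega_n$, for any deterministic sequences $\chi_n>0$ and $\omega_n\in[0,2)$. For every $\varepsilon>0$, with high probability,*

$$1-\rho\le\Big(\frac{2-\omega_n}{8}\min(\chi_n,1/\chi_n)+\varepsilon\Big)\alpha_n^*.$$

*Proof.* For (ii), we split into subsequences.

- If $\alpha\le\alpha_n^*$, use Lemma 6.
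- If $\alpha_n^*\le\alpha\le\log n$, use (3.13) with $\gamma$ slightly above $3/2$. Its side condition then holds, and $\frac34\lambda_*\eta_n=(\alpha_n^*)^2/8$.
- If $\alpha\ge\log n$, use $1-\rho\le\|I-T\|\le2(8+s)/\alpha=o(\alpha_n^*)$.

For (i), it remains to bound $1-\beta$ from below. Put

$$N=\frac{4(1+\varepsilon)}{3\eta_n},\qquad a=N^{-3/4}\log N,\qquad f(x)=\frac{4\alpha x}{(\alpha+x)^2},\qquad g_0=\min\Big(f(8),\frac{4\lambda_*}{\alpha N}\Big).$$

With these values, (3.1) holds with high probability. Also, $\alpha$ and $g_0$ are of order $N^{-1/2}$. Suppose that $g\le(1-2\varepsilon)g_0$ in (3.3). We derive a contradiction.

Let $y_1$ be the spectral projection of $y$ onto the eigenvalues of $L$ that are at most $\alpha$, and put $\psi=\alpha H^{-1}y_1$. We have $I-Q^2=f(L)$, and $f\ge g_0$ on $[\alpha,8]$. Therefore

$$\langle y_1,f(L)y_1\rangle\le g-g_0(1-\|y_1\|^2)\le g_0(\|y_1\|^2-2\varepsilon).$$

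The left side is nonnegative, so (3.4) yields

$$N\mathcal E(\psi)\le\lambda_*(\|y_1\|^2-2\varepsilon). \tag{4.1}$$

The scalar inequality $|\alpha/(\alpha+x)-\mathbf 1_{x\le\alpha}|^2\le f(x)/4$ shows that $\psi$, $y_1$ and $\alpha H^{-1}y=(y+Qy)/2$ are within $\sqrt g$ of each other. Since $\omega>0$, (3.3) also gives

$$\|Qy-U^*y\|^2=\|Ry-\mu y\|^2+|1-\mu|^2\le\frac{g}{1-\theta}.$$

This has two consequences. First, $\psi=\alpha(\alpha I-iV)^{-1}y+O(\sqrt g)$. Second, because $\langle y,Qy\rangle$ is real,

$$\sum_j\frac{2\alpha v_j}{\alpha^2+v_j^2}|y_j|^2=\operatorname{Im}\langle y,U^*y\rangle=O(\sqrt g).$$

All terms in this sum are nonnegative. Combining the two facts,

$$\sum_{v_j>a}|\psi_j|^2=O\Big(\frac{\alpha\sqrt g}{a}+g\Big)=o(1).$$

Now (3.1) with $J=[0,a]$ gives $N\mathcal E(\psi)\ge\lambda_*(\|y_1\|^2-\varepsilon)-o(1)$, contradicting (4.1).

Hence $1-\beta\ge\theta(1-2\varepsilon)g_0/2$ with high probability. To conclude, note that $f(8)\sim\chi\alpha_n^*/2$ and $4\lambda_*/(\alpha N)=\alpha_n^*/(2\chi(1+\varepsilon))$, and let $\varepsilon\downarrow0$. ∎

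The best asymptotic value of $1-\rho$ is therefore $\alpha_n^*/4$. A diagonal argument in (i) shows that it is attained by $\alpha=\alpha_n^*$, with $\omega_n\to0$ slowly enough. By (ii), every deterministic rule attaining it has $\alpha\sim\alpha_n^*$ and $\omega_n\to0$. The optimal shift does not depend on $s$ to leading order.

### 4.3. The need for extrapolation

Although the optimal $\omega_n$ tends to zero, it cannot be set to zero.

**Theorem 4.** *For the same model, let $\omega=0$ and $0<\varepsilon<1/10$.*

*(i) For $\alpha=(\log n)^{-1/4+\varepsilon}$, with high probability $1-\rho\ge1-\beta\ge(\log n)^{-3/4-\varepsilon}$.*

*(ii) For every deterministic sequence of shifts, with high probability $1-\rho\le(\log n)^{-3/4+2\varepsilon}$.*

*Proof.* Write $\mathcal L=\log n$. Part (i) is Lemma 2 with $N=\mathcal L$, $\alpha_0=1$ and $\sigma=\frac14-\varepsilon$.

For (ii), the range $\alpha\ge\mathcal L$ is covered by $\|I-T\|\le2(8+s)/\alpha$. The range $\mathcal L^{-1/4-\varepsilon}\le\alpha\le\mathcal L$ is covered by (3.13). The range $\alpha\le\mathcal L^{-3/4+2\varepsilon}$ is covered by Lemma 6.

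In the remaining range, choose

$$\ell^2=\frac{\mathcal L^{3/4-\varepsilon}}{\alpha},\qquad a=\frac{s\mathcal L}{4\ell^2},\qquad J=[a,s].$$

For large $n$,

$$\mathcal L\le\ell^2\le\mathcal L^{3/2},\qquad\alpha\le a\le s/4,\qquad\ell^2\log(s/|J|)\le\mathcal L/2.$$

We check admissibility. Since $\alpha^2\ell^2\ge\mathcal L^\varepsilon$ and $|w|\le s$, (A1) holds. On $J$,

$$\ell|w|\le\ell\alpha^2\Big|\frac1t-\frac1v\Big|\le\frac{\ell\alpha^2}{a}=\frac4s\,\alpha^{1/2}\mathcal L^{1/8-3\varepsilon/2}\le\frac4s\,\mathcal L^{-2\varepsilon}\le\ell^{-\varepsilon}.$$

So (A2) holds with $\delta=\varepsilon$. For $v\le a/2$, the inequalities $t\ge a\ge\alpha$ give $|w|\ge\alpha^2/(3a)$. The expression in (A3) is thus at least $\alpha^2\ell^2/6$, which tends to infinity.

Lemma 5 now gives $1-\rho\le(2+o(1))\lambda_*\mathcal L^{-3/4+\varepsilon}$. ∎

The proof explains the loss. For a small shift, most entries of $U$ are close to $-1$. A disc then supports a slow mode as soon as it avoids the few small values of the potential. The corresponding eigenvalue of $R$ lies near $-1$, where any fixed $\omega>0$ damps it.

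## 5. Conclusion

For the two-dimensional reaction-diffusion system with an independent uniform imaginary potential, we have determined how fast GADI converges. With fixed parameters, it needs order $\log n/\log\log n$ iterations per digit in the worst case over right-hand sides. For a deterministic right-hand side, its mean square residual decays at a rate independent of the grid. Among parameter rules depending only on $n$, the shift $\alpha_n^*$ with a small positive $\omega$ reduces the count to order $(\log n/\log\log n)^{1/2}$, which HSS cannot match.

These limits hold for fixed $s$, and the proofs neglect terms that are small only compared with $\log\log n$. They do not replace tuning at present problem sizes, where only Remark 2 gives an explicit bound. Shifts adapted to the realization of the potential remain to be studied.
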